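# Greedy primal-dual algorithm for non-differentiable utilities and constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Stolyar (Queueing Systems 54 (2006) 203–220) proved that the greedy primal-dual (GPD) dynamic system is attracted to the primal-dual solutions of a convex problem on a compact rate region. His theorem assumes continuously differentiable utility and constraint functions, and Slater's condition.

We remove the differentiability assumption. Let the utility be concave and the constraints convex, all finite near the rate region, and suppose that a Lagrange multiplier exists. Then trajectories driven by supergradients exist and have the same attraction property. This remains true if the control is greedy with respect to an exponential average of past supergradients, with any time constant. The utility error and the constraint violation are $O(1/t)$, and convergence is exponential for polyhedral problems.

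In discrete time, simply replacing gradients by supergradients fails. We give an algorithm that averages rates with step $\beta$ and supergradients with step $\gamma$. When $\beta\to0$ with $\beta/\gamma$ bounded, it is asymptotically optimal in the fluid-limit sense, for all such problems in a finite ergodic environment, if and only if $\gamma\to0$.

**Keywords** Dynamic scheduling · Resource allocation · Non-smooth convex optimization · Max-min fairness · Greedy primal-dual algorithm

**AMS Subject Classifications:** 90B15 · 90C25 · 49J52 · 60K25

## 1 Introduction

The greedy primal-dual (GPD) algorithm was introduced by Stolyar in [12] and extended to convex constraints in [13]. It controls a randomly varying system so that the vector of average rates approaches a solution of

$$\max_{x\in V}H(x)\quad\text{subject to}\quad G_j(x)\le0,\quad j=1,\dots,J. \tag{1}$$

The rate region $V$ is convex and compact, and is unknown to the controller. In each slot the algorithm takes the gradient of the Lagrangian at the current average rates, with rescaled virtual queues as multipliers. It uses this gradient as a price vector and selects the most valuable available action. The main result of [13] (Theorem 1 there) says that, under Slater's condition, the fluid trajectories converge to the optimal primal-dual set, uniformly over compact sets of initial states.

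That theorem needs $H$ and the $G_j$ to be continuously differentiable. This excludes max-min fairness and piecewise linear costs. The assumption matters: with supergradients in place of gradients, the algorithm can lose almost half of the optimal utility in a two-user system, however small its step (Section 3.1).

We show that the attraction theorem nevertheless holds without differentiability. What breaks down is the passage from the algorithm to the dynamic system. We restore that passage by averaging the prices and by using a difference quotient in the queue update.

Our contributions are the following.

- Theorem 1 extends the main theorem of [13] to all concave $H$ and convex $G_j$ that are finite near $V$, assuming that a Lagrange multiplier exists. It covers a family of systems indexed by a price memory $\theta\ge0$. The system of [13] is the smooth case with $\theta=0$.
- The same theorem bounds the errors at time $t$ by $C/(1+t)$, and by $Ce^{-ct}$ for polyhedral problems. No strict concavity is needed.
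- Theorems 2 and 3 show that these systems are the fluid limits of a simple algorithm with rate step $\beta$ and price step $\gamma$. For bounded $\beta/\gamma$, the condition $\gamma\to0$ is necessary and sufficient for asymptotic optimality on the whole class of problems. In particular, the price memory may be negligible on the fluid time scale.

Non-smooth problems have been treated by other algorithms. The drift-plus-penalty method [8] needs no derivatives, but solves a nonlinear subproblem in each slot. Projection-free methods with optimal oracle complexity are given in [14] and [1]; see also [4]. The closest of these is that of Asgari and Neely [1], which allows non-smooth constraints and uses one linear optimization per step. It evaluates subgradients at auxiliary points, and its guarantee concerns the objective and constraint values at the average of all iterates. Wei and Neely [17] bound time averages for GPD itself, with a smooth utility and linear constraints.

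Our results are of the kind proved in [13]. They concern the current state, including convergence of the multipliers, with $\beta\to0$ before $t\to\infty$. We give no error bound in terms of $\beta$, and we do not improve those complexity bounds.

Several ingredients are known. The failure of the Frank–Wolfe method with subgradients was shown by Nesterov [9]; see [10] for a related method with momentum. Averaging subgradients is an old device [11], and averaged tangent planes are used for the Frank–Wolfe method in [9, 7]. Without constraints, our system with $\theta=1$ is a best-response dynamic [5] in the Fenchel game [16]. Lyapunov functions for related momentum flows appear in [3] and, for non-smooth objectives with proportional steps, in [18]. To our knowledge, the non-smooth attraction theorem with virtual queues, and its fluid limit theorem including the case $\beta/\gamma\to0$, are new.

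Section 2 fixes notation and Section 3 gives two examples. Section 4 defines the dynamic system and states Theorem 1, which is proved in Section 5. Section 6 treats the algorithm, and Section 7 returns to the examples. Three auxiliary facts are collected in the Appendix.

## 2 Basic notation

We write $x\cdot y$ for the scalar product, $\|x\|$ for the Euclidean norm, and $\rho(x,S)$ for the distance from $x$ to a set $S$. Inequalities between vectors and the positive part $x^+$ are componentwise. For real $\xi$ and $\eta\ge0$, the symbol $[\xi]^+_\eta$ means $\xi$ when $\eta>0$ and $\xi^+$ when $\eta=0$. The support function of $V$ is

$$\sigma(p)=\max_{z\in V}p\cdot z .$$

A supergradient of a concave function $f$ at $x$ is a vector $u$ with $f(z)\le f(x)+u\cdot(z-x)$ for all $z$ in the domain. Absolute continuity is always meant on bounded intervals, and *u.o.c.* means uniformly on compact sets.

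## 3 Motivating examples

### 3.1 Example 1

Two users share a channel. In every slot the available rate vectors are $(1,0)$, $(0,1)$ and $(\alpha,\alpha)$, where $1/2<\alpha<1$. The utility is $H(x)=\min(x_1,x_2)$. There are no constraints; formally, take $G_1\equiv-1$ and an empty queue. The region $V$ is a triangle, and the unique optimum is $(\alpha,\alpha)$.

Let $X$ be the vector of average rates, updated to $(1-\beta)X+\beta b$ when action $b$ is used. If $X_1\ne X_2$, the only supergradient is the unit vector of the user who is behind, so the greedy rule serves that user alone. For a given $\beta\in(0,1)$, only countably many initial values of $X_1-X_2$ ever lead to a tie. For all other initial values the joint action is never used. Then $X_1+X_2\to1$ and $\limsup H(X)\le1/2$.

The geometry explains the failure. At $x=(1/2,1/2)$, the points of $V$ that are greedy for some supergradient form the two edges meeting at $(\alpha,\alpha)$. This set is not convex. By switching rapidly, the algorithm realizes a point of its convex hull, namely $x$ itself.

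### 3.2 Example 2

A base station serves $n$ users over a time-varying channel. Let $x_0$ be its average power, let $x_1,\dots,x_n$ be the average rates, and let $S_k(x)$ be the sum of the $k$ smallest rates. The problem is

$$\text{minimize } x_0\quad\text{subject to}\quad S_k(x)\ge h^{\min}.$$

The function $S_k$ is concave and piecewise linear. Expanding it into linear constraints would require $\binom nk$ virtual queues. Our algorithm uses one.

## 4 Greedy primal-dual dynamic system

### 4.1 Optimization problem

Let $V\subset R^N$ be non-empty, convex and compact, and let $\tilde V\supset V$ be open and convex. Let $H:\tilde V\to R$ be concave, and let $G=(G_1,\dots,G_J):\tilde V\to R^J$ have convex components. On every compact subset of $\tilde V$, such functions are Lipschitz and have bounded super- or subgradients.

For $w\in R^J_+$ put

$$L(z,w)=H(z)-w\cdot G(z),\qquad D(w)=\max_{z\in V}L(z,w).$$

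The dual function $D$ is convex and Lipschitz. We write $\partial L(z,w)$ for the set of supergradients of $L(\cdot,w)$ at $z$.

When (1) is feasible, let $H^*$ be its value and $V^*$ its solution set. Then $D\ge H^*$. Our assumption is:

$$\text{problem (1) is feasible, and}\quad Q^*=\{w\in R^J_+:D(w)=H^*\}\ne\emptyset. \tag{2}$$

Slater's condition implies (2). Under (2), the closed convex set $Q^*$ may be unbounded.

We call the problem *polyhedral* if $V$ is a polytope and, on $V$, each of $-H,G_1,\dots,G_J$ is a maximum of finitely many affine functions. By linear programming duality, every feasible polyhedral problem satisfies (2).

### 4.2 Dynamic system definition

Let $\theta\ge0$. Consider functions $x,q,p$ on $[0,\infty)$ with values in $\tilde V$, $R^J_+$ and $R^N$, respectively. Assume that $p$ is measurable and that $x$, $q$ and $\theta p$ are absolutely continuous. Write

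$$h(t)=H(x(t)),\qquad g(t)=G(x(t)).$$

These functions are also absolutely continuous. We call $(x,q,p)$ a *$\theta$-trajectory* if, almost everywhere,

$$x'=v-x,\qquad v(t)\in\arg\max_{z\in V}\,p(t)\cdot z, \tag{3}$$

$$(\theta p)'+p=u,\qquad u(t)\in\partial L(x(t),q(t)), \tag{4}$$

$$q_j'=[\,g_j+g_j'\,]^+_{q_j},\qquad j=1,\dots,J. \tag{5}$$

For $\theta>0$ the price $p$ is an exponential average of past supergradients. For $\theta=0$ it is a current supergradient, and the value $p(0)$ plays no role.

If $\theta=0$ and the data are continuously differentiable, then $p=\nabla H(x)-\sum_jq_j\nabla G_j(x)$ and $g_j'=\nabla G_j(x)\cdot(v-x)$. In that case $(x,q)$ is exactly a GPD-trajectory in the sense of [13].

### 4.3 Global attraction property

Fix compact sets $V^\square\subset\tilde V$ and $Q^\square\subset R^J_+$, and numbers $\delta\ge1$ and $p^\square\ge0$. Let $\mathcal T$ be the family of all $\theta$-trajectories with

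$$0\le\theta\le\delta,\qquad x(0)\in V^\square,\qquad q(0)\in Q^\square,\qquad\|\theta p(0)\|\le p^\square .$$

Every trajectory belongs to some such family.

**Theorem 1.** *Let $H$ be concave and the $G_j$ convex on $\tilde V$, not necessarily differentiable, and assume (2).*

*(i) For every $\theta\ge0$ and $(x_0,q_0,p_0)\in\tilde V\times R^J_+\times R^N$, there is a $\theta$-trajectory with $x(0)=x_0$, $q(0)=q_0$ and $\theta p(0)=\theta p_0$. Every $\theta$-trajectory satisfies, as $t\to\infty$,*

$$\rho(x(t),V^*)\to0,\qquad q(t)\to q^*\ \text{ for some }q^*\in Q^*.$$

*(ii) The convergence $\rho((x(t),q(t)),V^*\times Q^*)\to0$ is uniform over $\mathcal T$. Moreover, there is a constant $C$ such that, throughout $\mathcal T$ and for all $t\ge0$,*

$$|H(x(t))-H^*|+\|G(x(t))^+\|+\big(D(q(t))-H^*\big)\le\frac C{1+t}. \tag{6}$$

*(iii) If the problem is polyhedral, there are $C,c>0$ such that, throughout $\mathcal T$ and for all $t\ge0$,*

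$$\rho(x(t),V^*)+\|q(t)-q^*\|\le Ce^{-ct},$$

*where $q^*$ is the limit in (i).*

## 5 Proof of Theorem 1

Existence is proved at the end of Section 6.3, independently of this section. Here we prove the remaining assertions.

The argument in [13] identifies limit points through the continuity of the gradients. We work instead with an average of past tangent planes of the Lagrangian. Section 5.1 shows that, on these planes, the greedy control does at least as well as any fixed point of $V$. Section 5.2 derives three monotone functions from this fact and proves (i) and (ii). Section 5.3 proves (iii).

Fix a trajectory in $\mathcal T$. The positive constants $C$ and $c$ depend only on the problem and on $V^\square,Q^\square,\delta,p^\square$, and may change from line to line. Relations involving derivatives hold almost everywhere.

### 5.1 Basic properties of trajectories

By (3) and Proposition 2(a), $x(t)$ stays in the compact set $K=\operatorname{conv}(V\cup V^\square)\subset\tilde V$, and

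$$\rho(x(t),V)\le Ce^{-t}. \tag{7}$$

Hence $x,h,g,q$ are Lipschitz. Change $u$ on a null set so that $u(t)\in\partial L(x(t),q(t))$ for every $t\ge0$. Then $\|u\|\le C(1+\|q\|)$. Define the tangent plane

$$\Lambda_t(z)=L(x(t),q(t))+u(t)\cdot(z-x(t)).$$

It satisfies $\Lambda_t\ge L(\cdot,q(t))$ on $\tilde V$.

**Lemma 1.** *We have*

$$q'\ge g+g',\qquad\Lambda_t(v(t))=h+h'-q\cdot q'. \tag{8}$$

*For each $z\in V$, the function $\psi_z=\sigma(p)-p\cdot z\ge0$ satisfies*

$$\Lambda_t(v(t))-\Lambda_t(z)=(\theta\psi_z)'+\psi_z. \tag{9}$$

*Proof.* Equation (5) gives $q'\ge g+g'$ and $q\cdot q'=q\cdot(g+g')$. By Proposition 1, $u\cdot(v-x)=h'-q\cdot g'$. Together these give (8).

The left side of (9) equals $u\cdot(v-z)$, and $\psi_z=p\cdot(v-z)$ by (3). This proves (9) when $\theta=0$. When $\theta>0$, the non-negative function $s\mapsto\sigma(p(s))-p(s)\cdot v(t)$ vanishes at $s=t$. Hence $(\sigma(p))'=p'\cdot v$, so $\psi_z'=p'\cdot(v-z)$, and (9) follows from (4). □

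For a locally bounded measurable function $f$, put

$$\bar f(t)=e^{-t/\delta}f(0)+\frac1\delta\int_0^te^{-(t-s)/\delta}f(s)\,ds .$$

This is the mean of $f$ under a probability measure on $[0,t]$, and $\delta\bar f'+\bar f=f$. The time constant here is $\delta$, whatever the value of $\theta$.

Set $y=\bar q$ and $r=y'$. Then

$$q=y+\delta r,\qquad q'=r+\delta r',\qquad r(0)=0. \tag{10}$$

Let $\bar\Lambda_t(z)$ be the average, in the same sense, of $s\mapsto\Lambda_s(z)$. It is affine in $z$, with coefficients that are locally Lipschitz in $t$. Since $L$ is affine in its second argument,

$$\bar\Lambda_t(z)\ge L(z,y(t)),\qquad z\in\tilde V. \tag{11}$$

Finally, define $a(t)$ by

$$\delta a'+a=h+h'-q\cdot q',\qquad a(0)=\max_V\Lambda_0+p^\square\operatorname{diam}V. \tag{12}$$

Note that $|a(0)|\le C$.

**Lemma 2.** *For all $t\ge0$,*

$$a(t)\ge\max_V\bar\Lambda_t\ge D(y(t))\ge H^*.$$

*Proof.* Fix $z\in V$ and let $R_z=\delta(a-\bar\Lambda_t(z))-\theta\psi_z$. We have $R_z(0)\ge0$, because $\delta\ge1$ and $\theta\psi_z(0)\le p^\square\operatorname{diam}V$. By (8), (9) and (12),

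$$R_z'=-(a-\bar\Lambda_t(z))+\psi_z=-\frac{R_z}\delta+\Big(1-\frac\theta\delta\Big)\psi_z\ge-\frac{R_z}\delta .$$

Thus $R_z\ge0$, which gives the first inequality. The other two follow from (11) and weak duality. □

The first inequality is a discounted form of the no-regret property of continuous-time fictitious play (cf. [15]). It is the only consequence of greediness used in the rest of this section.

### 5.2 Proof of Theorem 1(i) and (ii)

Define

$$\varepsilon(t)=\bar\Lambda_t(x(t))-L(x(t),y(t)),\qquad F_1=\varepsilon+\delta(a-H^*)+\tfrac12\delta^2\|r\|^2 .$$

By (11) and Lemma 2, all three terms of $F_1$ are non-negative. Also $F_1(0)\le C$.

**Lemma 3.** $F_1'\le-\varepsilon-\delta\|r\|^2$.

*Proof.* Since $\bar\Lambda_t$ is affine and $x'=v-x$,

$$\varepsilon'=\frac{\Lambda_t(x)-\bar\Lambda_t(x)}\delta+\big[\bar\Lambda_t(v)-\bar\Lambda_t(x)\big]-h'+y\cdot g'+r\cdot g .$$

Here $\Lambda_t(x)=h-q\cdot g$ and $\bar\Lambda_t(x)=\varepsilon+h-y\cdot g$. By (10), the first term equals $-\varepsilon/\delta-r\cdot g$. By Lemma 2, the bracket is at most $a-\varepsilon-h+y\cdot g$. Using $\varepsilon\ge0$, $y\ge0$ and (8), we obtain

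$$\varepsilon'\le-\varepsilon+a-(h+h')+y\cdot q'.$$

Add $\delta a'$, as given by (12), and use (10):

$$(\varepsilon+\delta a)'\le-\varepsilon-\delta\,r\cdot q'=-\varepsilon-\delta\|r\|^2-\delta^2\,r\cdot r'.\qquad\square$$

We need a second kind of average. For Lipschitz $f$, put

$$\hat f=\frac1\delta f+\Big(1-\frac1\delta\Big)\bar f,\qquad\text{so that}\qquad\delta\hat f'+\hat f=f+f',\quad\hat f(0)=f(0). \tag{13}$$

Because $\delta\ge1$, the value $\hat f(t)$ is again a mean of $f$ under a probability measure that does not depend on $f$.

**Lemma 4.** *There is a constant $C_0$, common to $\mathcal T$, such that for all $t\ge0$ and $w\in R^J_+$,*

$$\hat h(t)-w\cdot r(t)\le D(w)+C_0(1+\|w\|)e^{-t/\delta}.$$

*Proof.* Jensen's inequality gives $\hat h\le H(\hat x)$ and $\hat g\ge G(\hat x)$. By (8), (10) and (13), we have $\delta(r-\hat g)'+(r-\hat g)\ge0$. Hence $r\ge\hat g-g(0)e^{-t/\delta}$, and so

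$$\hat h-w\cdot r\le L(\hat x,w)+C\|w\|e^{-t/\delta}.$$

Also $\delta\hat x'+\hat x=v\in V$. By Proposition 2(a), $\hat x\in K$ and $\rho(\hat x,V)\le Ce^{-t/\delta}$. The claim follows, since $L(\cdot,w)$ has Lipschitz constant $C(1+\|w\|)$ on $K$. □

For a constant $\kappa$ to be chosen, and for $w\in R^J_+$, define

$$\eta=\hat h-\kappa e^{-t/\delta},\qquad\Psi=a-\eta+y\cdot r,$$

$$F_2=\Psi+\tfrac12\delta\|r\|^2,\qquad F^w=\delta F_2+\tfrac12\|y-w\|^2 .$$

The function $F^w$ plays the part of $-F^*$ in [13].

**Lemma 5.** *For every $\kappa$ and $w$,*

$$\delta F_2'=-\Psi, \tag{14}$$

$$(F^w)'=-\Psi+(y-w)\cdot r=-(a-\eta+w\cdot r), \tag{15}$$

$$F^w=\delta(a-\eta+w\cdot r)+\tfrac12\|q-w\|^2 . \tag{16}$$

*Proof.* We have $\delta\eta'+\eta=h+h'$. Therefore, by (12) and (10),

$$\delta\Psi'+\Psi=-q\cdot q'+\delta\|r\|^2+y\cdot q'=\delta\,r\cdot(r-q')=-\delta^2\,r\cdot r'.$$

This is (14), and (15) follows from it. For (16), expand $\|q-w\|^2=\|(y-w)+\delta r\|^2$. □

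Fix a point $w_0\in Q^*$.

**Lemma 6.** *There are a closed ball $\mathcal W$ centered at $w_0$ and a value of $\kappa$, both common to $\mathcal T$, such that for all $t\ge0$ we have $q(t),y(t)\in\mathcal W$, $\Psi(t)\ge0$, and*

$$\eta(t)-w\cdot r(t)\le H^*\qquad\text{for all }w\in Q^*\cap\mathcal W. \tag{17}$$

*Moreover, $\int_0^\infty(a-H^*)\,dt\le C$.*

*Proof.* First take $\kappa=C_0(1+\|w_0\|)$. Lemmas 4 and 2 give $a-\eta+w_0\cdot r\ge a-H^*\ge0$. By (15) and (16),

$$\tfrac12\|q(t)-w_0\|^2+\int_0^t(a-H^*)\,ds\le F^{w_0}(0)\le C.$$

This gives the integral bound, and a ball $\mathcal W$ that contains $q(t)$ and hence its average $y(t)$. These conclusions do not involve $\kappa$.

Now increase $\kappa$ to $C_0(1+\max_{w\in\mathcal W}\|w\|)$. Lemma 4 then gives $\eta-w\cdot r\le D(w)$ for all $w\in\mathcal W\cap R^J_+$, which includes (17). Taking $w=y(t)$ gives $\Psi\ge a-D(y)\ge0$. □

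We keep this value of $\kappa$ from now on.

**Lemma 7.** $F_1(t)\le C/(1+t)$ *and* $F_2(t)\le C/(1+t)^2$.

*Proof.* Both functions are non-negative, non-increasing, and at most $C$ at time $0$. Lemmas 3 and 6 give $\int_0^\infty F_1\le C$, and the first bound follows by monotonicity.

By (14) and Lemma 3,

$$\int_t^\infty F_2\,ds\le\delta F_2(t)+\tfrac12F_1(t).$$

Taking $t=0$ and using monotonicity gives $F_2(t)\le C/(1+t)$. So the right side is at most $C/(1+t)$ for every $t$. The left side is at least $tF_2(2t)$, which proves the second bound. □

We now pass from the averages back to $x$ and $q$. Put $\omega=\|r\|+\Psi$. By Lemma 2, the definition of $\Psi$, and (17),

$$y\cdot r-\Psi\le\eta-H^*\le w_0\cdot r .$$

Thus $|\eta-H^*|\le C\omega$. We also know that

$$h+h'=\eta+\delta\eta',\qquad g_j+g_j'\le r_j+\delta r_j'.$$

Apply Proposition 2(b) to the pairs $\pm(h-H^*,\eta-H^*)$ and $(g_j,r_j)$. This yields

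$$|h(t)-H^*|+\|g(t)^+\|\le C\Big(\omega(t)+e^{-t}+\int_0^te^{s-t}\omega(s)\,ds\Big). \tag{18}$$

Since $D$ is Lipschitz, (10) and Lemma 2 give

$$D(q)-H^*\le a-H^*+C\|r\|.$$

By Lemma 7, both $\omega$ and $a-H^*$ are at most $C/(1+t)$. Hence (6) holds.

The function

$$\rho(z,V)+|H(z)-H^*|+\|G(z)^+\|+D(w)-H^*$$

is continuous and non-negative on the compact set $K\times(\mathcal W\cap R^J_+)$, and it vanishes only on $V^*\times Q^*$. By (6) and (7), its value at $(x(t),q(t))$ tends to zero uniformly over $\mathcal T$. This proves (ii), and with it the convergence of $x$ in (i).

Finally, let $q^*$ be a limit point of $q(t)$. Then $q^*\in Q^*\cap\mathcal W$. It is also a limit point of $y(t)$, because $r\to0$. By (15), (17) and Lemma 2, the function $F^{q^*}$ is non-increasing. Since $F_2\to0$, it tends to zero along a sequence of times, and hence as $t\to\infty$. Therefore $y(t)\to q^*$ and $q(t)=y(t)+\delta r(t)\to q^*$. □

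### 5.3 Proof of Theorem 1(iii)

Cover $V$ by finitely many polytopes, contained in $V$, on each of which $H$ and all $G_j$ are affine. Let $z_k$ range over their vertices. Then $D(w)=\max_kL(z_k,w)$, so $Q^*$ is defined by finitely many linear inequalities. The same is true of $V^*$. Proposition 3 gives

$$\rho(w,Q^*)\le C\,(D(w)-H^*),\qquad w\in R^J_+, \tag{19}$$

$$\rho(z,V^*)\le C\big(\rho(z,V)+|H(z)-H^*|+\|G(z)^+\|\big),\qquad z\in K. \tag{20}$$

For (20), apply the proposition at the projection of $z$ onto $V$, and use Lipschitz continuity on $K$.

Let $d=\frac12\rho(y,Q^*)^2$, and let $w(t)$ be the projection of $y(t)$ onto $Q^*$. Then $d'=(y-w(t))\cdot r$. Projection is non-expansive and fixes $w_0$, so $w(t)\in\mathcal W$. By (14) and (17),

$$(\delta F_2+d)'=-(a-\eta+w(t)\cdot r)\le-(a-H^*).$$

Since $y$ is bounded, (19) and Lemma 2 give $d\le C(a-H^*)$. Therefore $Z=F_1+2\delta F_2+d$ satisfies

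$$Z'\le-\big(\varepsilon+\delta\|r\|^2+\Psi+a-H^*\big)\le-cZ .$$

So $Z$, and hence $\omega$, decays exponentially. The bound on $\rho(x(t),V^*)$ follows from (7), (18) and (20). The bound on $q$ follows from

$$\|q(t)-q^*\|\le\delta\|r(t)\|+\int_t^\infty\|r(s)\|\,ds.\qquad\square$$

## 6 A dynamic resource allocation model

### 6.1 The model

We use the model of [13, Section 6.1], with compact action sets allowed. We do not treat the processing nodes of [13, Section 6.6].

In slot $i=0,1,\dots$ the system is in a mode $m(i)$, taken from a finite set $M$. The controller observes the mode and selects a commodity vector $b(i)$ from a non-empty compact set $B_{m(i)}\subset\tilde V$. Let $\pi$ be the long-run distribution of the modes. The rate region is

$$V=\sum_m\pi_m\operatorname{conv}B_m .$$

Its support function is $\sigma=\sum_m\pi_m\sigma_m$, where $\sigma_m(p)=\max_{b\in B_m}p\cdot b$.

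Let $\pi^l(i)$ be the empirical distribution of $m(i),\dots,m(i+l-1)$. We assume only that

$$d_l:=\limsup_{I\to\infty}\frac1I\sum_{i<I}\|\pi^l(i)-\pi\|\ \longrightarrow\ 0\qquad\text{as }l\to\infty. \tag{21}$$

This holds almost surely for an irreducible Markov chain, and also for any stationary ergodic sequence. Indeed, the ergodic theorem identifies $d_l$ with the stationary expectation of $\|\pi^l(0)-\pi\|$. That expectation tends to zero by the ergodic theorem and bounded convergence.

We fix a mode sequence satisfying (21), so all arguments below are deterministic.

### 6.2 Greedy primal-dual algorithm with averaged prices

The parameters are $\beta\in(0,1)$ and $\gamma\in(0,1]$. Starting from $X(0)\in\tilde V$, $Q(0)\in R^J_+$ and $P(0)\in R^N$, the algorithm performs the following steps in slot $i$:

$$b(i)\in\arg\max_{b\in B_{m(i)}}P(i)\cdot b, \tag{22}$$

$$X(i+1)=(1-\beta)X(i)+\beta b(i), \tag{23}$$

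$$Q(i+1)=\Big[Q(i)+G(X(i))+\frac{G(X(i+1))-G(X(i))}\beta\Big]^+, \tag{24}$$

$$P(i+1)=(1-\gamma)P(i)+\gamma U(i+1). \tag{25}$$

Here $U(i)$ is any element of $\partial L(X(i),\beta Q(i))$, and ties in (22) are broken arbitrarily.

For smooth data and $\gamma=1$, these are the update rules of [13], except that (24) uses a difference quotient in place of a directional derivative.

### 6.3 Fluid limits

Let $\beta\downarrow0$ along a sequence, with $\gamma$ and the initial state depending on $\beta$. Denote by $x^\beta(t),q^\beta(t),p^\beta(t),u^\beta(t),v^\beta(t)$ the values of $X,\beta Q,P,U,b$ in slot $\lfloor t/\beta\rfloor$. The next theorem does not need assumption (2).

**Theorem 2.** *Assume (21). Suppose that $\gamma\to0$, that $\beta/\gamma\to\theta\in[0,\infty)$, and that*

$$(X(0),\beta Q(0),P(0))\to(x_0,q_0,p_0)\in\tilde V\times R^J_+\times R^N.$$

*Then every subsequence has a further subsequence along which $(x^\beta,q^\beta)\to(x,q)$ u.o.c., where $(x,q,p)$ is a $\theta$-trajectory with $x(0)=x_0$, $q(0)=q_0$ and $\theta p(0)=\theta p_0$.*

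The delicate case is $\theta=0$. There both prices and actions converge only weakly, and we must control their product.

*Proof.* **Step 1: compactness and the update equations.** All $X(i)$ lie in one compact subset of $\tilde V$. The one-slot increments of $X$, $H(X)$, $G(X)$ and $\beta Q$ are therefore $O(\beta)$. On bounded intervals of fluid time, $U$ and $P$ are bounded, and the increments of $P$ are $O(\gamma)$.

Pass to a subsequence along which $x^\beta$, $q^\beta$ and $(\beta/\gamma)p^\beta$ converge u.o.c. to locally Lipschitz functions, and $v^\beta,u^\beta,p^\beta$ converge weakly in $L^2$ on bounded intervals to $v,u,p$. If $\theta>0$, we take $p$ continuous, and $p^\beta\to p$ u.o.c. Summing (23) and (25) and passing to the limit gives

$$x(t)=x_0+\int_0^t(v-x)\,ds,\qquad\theta p(t)=\theta p_0+\int_0^t(u-p)\,ds .$$

For each $z\in\tilde V$, the inequality $L(z,q^\beta)\le L(x^\beta,q^\beta)+u^\beta\cdot(z-x^\beta)$ passes to the weak limit. Using a countable dense set of points $z$, we obtain $u\in\partial L(x,q)$ a.e. This proves (4).

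Solving the recursion (24) and passing to the limit gives

$$q_j(t)=\chi_j(t)-\min\Big\{0,\min_{s\le t}\chi_j(s)\Big\},\qquad\chi_j(t)=q_j(0)+\int_0^tg_j\,ds+g_j(t)-g_j(0).$$

Where $q_j>0$, we have $q_j'=\chi_j'$ a.e. At almost every zero of $q_j$ we have $q_j'=0$, and also $\chi_j'\le0$, because $q_j-\chi_j$ is non-decreasing. This proves (5). It remains to prove that $v$ is greedy for $p$.

**Step 2: averaging over modes.** Fix $0<t_1<t_2$. Below, integrals are over $[t_1,t_2]$, and $\sum_i$ runs over the slots with $t_1\le\beta i<t_2$. The symbol $o(1)$ refers to $\beta\to0$ with the block length $l$ fixed. Constants $C$ do not depend on $l$ or $\beta$. For bounded summands, shifting the index range by $l$ changes $\beta\sum_i$ by $o(1)$.

Let the numbers $f_m(s)$ be bounded by $C$. Exchanging the order of summation gives

$$\beta\sum_i\frac1l\sum_{s=i-l+1}^if_{m(i)}(s)=\beta\sum_i\sum_m\pi^l_m(i)f_m(i)+o(1).$$

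Hence, by the definition of $d_l$,

$$\Big|\beta\sum_i\frac1l\sum_{s=i-l+1}^if_{m(i)}(s)-\beta\sum_i\sum_m\pi_mf_m(i)\Big|\le Cd_l+o(1). \tag{26}$$

Take $f_m(s)=\sigma_m(\xi)$ for a fixed vector $\xi$, and let $l\to\infty$ after $\beta\to0$. This gives $\int\xi\cdot v\le(t_2-t_1)\sigma(\xi)$. Since $\xi,t_1,t_2$ are arbitrary, $v\in V$ a.e.

Next take $f_m(s)=\sigma_m(P(s))$. Since $P$ changes by $o(1)$ over $l$ slots, (22), (26) and (21) show that

$$\beta\sum_iP(i)\cdot b(i)-\int\sigma(p^\beta)\to0 .$$

Put $\Delta(i)=b(i)-X(i)$ and $S^\beta=\beta\sum_iP(i)\cdot\Delta(i)$. The convex functional $p\mapsto\int\sigma(p)$ is weakly lower semicontinuous, so

$$\liminf S^\beta\ge\int(\sigma(p)-p\cdot x).$$

It now suffices to prove

$$\limsup S^\beta\le\int p\cdot x'. \tag{27}$$

Indeed, the two bounds give $\int\sigma(p)\le\int p\cdot v$. Since $v\in V$, this forces $p\cdot v=\sigma(p)$ a.e., which is (3).

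If $\theta>0$, then (27) follows from the uniform convergence of $p^\beta$. From now on let $\theta=0$, so that $u=p$ a.e. Put

$$\Delta_l(i)=\frac1l\sum_{s=i}^{i+l-1}\Delta(s)=\frac{X(i+l)-X(i)}{\beta l}.$$

**Step 3: forward differences.** We claim that

$$S^\beta\le\beta\sum_iU(i)\cdot\Delta_l(i)+Cd_l+o(1). \tag{28}$$

By (25), $U(s)=P(s-1)+(P(s)-P(s-1))/\gamma$. Hence

$$\frac1l\sum_{s=i-l+1}^iU(s)=P(i)+W(i)+O(\gamma l),\qquad W(i)=\frac{P(i)-P(i-l)}{\gamma l}.$$

Exchanging the order of summation, we get

$$\beta\sum_iU(i)\cdot\Delta_l(i)=S^\beta+\beta\sum_iW(i)\cdot b(i)-\beta\sum_iW(i)\cdot X(i)+o(1).$$

Summation by parts shows that the term containing $X(i)$ is $O(\beta/\gamma)=o(1)$. For the term containing $b(i)$, rule (22) gives

$$W(i)\cdot b(i)\ge\frac{\sigma_{m(i)}(P(i))-\sigma_{m(i)}(P(i-l))}{\gamma l}=\frac1l\sum_{s=i-l+1}^if_{m(i)}(s),$$

where now $f_m(s)=[\sigma_m(P(s))-\sigma_m(P(s-1))]/\gamma$. These numbers are bounded, and $\beta\sum_i\sum_m\pi_mf_m(i)$ telescopes to $O(\beta/\gamma)$. So (26) gives

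$$\beta\sum_iW(i)\cdot b(i)\ge-Cd_l-o(1),$$

and (28) follows.

**Step 4: backward differences.** The supergradient inequality gives

$$U(i)\cdot\Delta_l(i-l)\le\frac{H(X(i))-H(X(i-l))}{\beta l}-\beta Q(i)\cdot\frac{G(X(i))-G(X(i-l))}{\beta l}.$$

The two quotients are bounded, and their sums telescope. As functions of fluid time they therefore converge weakly to $h'$ and $g'$. Since $q^\beta\to q$ uniformly, Proposition 1 yields

$$\beta\sum_iU(i)\cdot\Delta_l(i-l)\le\int(h'-q\cdot g')+o(1)=\int p\cdot x'+o(1). \tag{29}$$

**Step 5: averaging over scales.** Forward and backward differences need not be close for a given $l$. A standard telescoping of energies shows that they are close for most dyadic $l$. Put

$$E_l=\beta\sum_i\|\Delta_l(i)-\Delta_l(i-l)\|^2,\qquad e_l=\beta\sum_i\|\Delta_l(i)\|^2\le C.$$

By (28), (29) and the Cauchy–Schwarz inequality,

$$S^\beta\le\int p\cdot x'+Cd_l+C\sqrt{E_l}+o(1). \tag{30}$$

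Since $\Delta_l(i)+\Delta_l(i-l)=2\Delta_{2l}(i-l)$, the parallelogram identity gives $E_l=4(e_l-e_{2l})+o(1)$.

Fix an integer $k\ge1$. The sum of $E_l$ over $l=2^k,2^{k+1},\dots,2^{2k-1}$ is then at most $C+o(1)$, with $C$ independent of $k$. Averaging (30) over these $k$ values of $l$ gives

$$\limsup S^\beta\le\int p\cdot x'+C\sup_{l\ge2^k}d_l+\frac C{\sqrt k}.$$

Letting $k\to\infty$ proves (27). □

*Proof of existence in Theorem 1(i).* Apply Theorem 2 to the model with one mode and action set $V$. Take $\gamma=\beta/\theta$ (for small $\beta$) if $\theta>0$, and $\gamma=\sqrt\beta$ if $\theta=0$. □

### 6.4 Asymptotic optimality

We call the algorithm *asymptotically optimal* for a given model and problem if

$$\lim_{t\to\infty}\ \limsup_{\beta\downarrow0}\ \rho\big((x^\beta(t),q^\beta(t)),\,V^*\times Q^*\big)=0 \tag{31}$$

whenever the initial states $(X(0),\beta Q(0),P(0))$ stay in a compact subset of $\tilde V\times R^J_+\times R^N$, for all choices of maximizers and supergradients.

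**Theorem 3.** *Let $\beta\downarrow0$ along a sequence, and let $\gamma=\gamma(\beta)\in(0,1]$ be such that $\beta/\gamma$ is bounded.*

*(i) If $\gamma\to0$, the algorithm is asymptotically optimal whenever (2) and (21) hold. For polyhedral problems, the upper limit in (31) is at most $Ce^{-ct}$.*

*(ii) If $\gamma\not\to0$, there is an $\alpha\in(1/2,1)$ for which the algorithm is not asymptotically optimal in Example 1.*

*Proof.* (i) Fix $t$. Choose a subsequence that attains the upper limit and along which $\beta/\gamma$ and the initial states converge. By Theorem 2, the upper limit equals $\rho((x(t),q(t)),V^*\times Q^*)$ for some trajectory. This trajectory belongs to a family $\mathcal T$ that does not depend on $t$. Now apply Theorem 1(ii) and (iii).

(ii) Along a subsequence, $\gamma\ge\gamma_0>0$. Choose $\alpha$ with $1/2<\alpha<1/(2-\gamma_0)$, and start from

$$X(0)=\frac{(1-\beta,\ 1)}{2-\beta},\qquad P(0)=\frac{(1,\ 1-\gamma)}{2-\gamma},\qquad Q(0)=0 .$$

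The actions $(1,0)$, $(0,1)$ and $(\alpha,\alpha)$ have values $1/(2-\gamma)$, $(1-\gamma)/(2-\gamma)$ and $\alpha$. So $b(0)=(1,0)$, and

$$X(1)=\frac{(1,\ 1-\beta)}{2-\beta},\qquad U(1)=(0,1),\qquad P(1)=\frac{(1-\gamma,\ 1)}{2-\gamma}.$$

This is the initial state with the users exchanged, so the orbit has period two. Along it $H(X(i))<1/2<\alpha=H^*$ for all $i$, and (31) fails. □

## 7 Examples of Section 3: Solutions

### 7.1 Example 1

Start with a probability vector $P(0)$. Each component of $P(i)$ is then a discounted fraction of the slots in which the corresponding user was behind. The joint action is selected whenever both fractions are below $\alpha$.

Take, for instance, $\gamma=\beta$ or $\gamma=\sqrt\beta$. By Theorems 2 and 1(iii), every fluid limit converges to $(\alpha,\alpha)$ exponentially fast. With the second choice the limits are $0$-trajectories, so the price memory leaves no trace in the fluid equations.

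### 7.2 Example 2

Here $H(x)=-x_0$ and $G(x)=h^{\min}-S_k(x)$. Start with $P_0(0)=-1$, a value that (25) preserves. The base station selects the available action that maximizes

$$-b_0+\sum_{\nu=1}^nP_\nu(i)\,b_\nu .$$

It updates $X$ by (23) and its single queue by (24). Let $\mathcal S(i+1)$ be any set of $k$ users with the smallest rates $X_\nu(i+1)$. The prices are updated by

$$P_\nu(i+1)=(1-\gamma)P_\nu(i)+\gamma\beta\,Q(i+1)\,\mathbf 1\{\nu\in\mathcal S(i+1)\}.$$

Suppose that the channel is a finite irreducible Markov chain, with finitely many actions in each state. The problem is then polyhedral, so feasibility alone gives (2). If $\gamma\to0$ with $\beta/\gamma$ bounded, then almost surely every fluid limit approaches the optimal set exponentially fast. This includes the case in which $h^{\min}$ is the largest feasible level, where Slater's condition fails.

## Appendix: Auxiliary facts

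The first fact is the usual chain rule for convex functions (cf. [2]).

**Proposition 1.** *Let $x$ be locally Lipschitz with values in $\tilde V$, let $q(t)\in R^J_+$, and let $u(t)\in\partial L(x(t),q(t))$ a.e. With $h=H(x)$ and $g=G(x)$, we have $u\cdot x'=h'-q\cdot g'$ a.e.*

*Proof.* Take $t>0$ at which the inclusion holds and $x,h,g$ are differentiable. The function $s\mapsto h(s)-q(t)\cdot g(s)-u(t)\cdot x(s)$ attains its maximum at $s=t$, so its derivative there is zero. □

**Proposition 2.** *Let $\delta>0$, and let $z,f,\varphi$ be absolutely continuous.*

*(a) If $\delta z'+z\in V$ a.e., then $z(t)\in\operatorname{conv}(V\cup\{z(0)\})$ and $\rho(z(t),V)\le e^{-t/\delta}\rho(z(0),V)$.*

*(b) If $f+f'\le\varphi+\delta\varphi'$ a.e., then*

$$f(t)\le\delta\varphi(t)+e^{-t}\big(f(0)-\delta\varphi(0)\big)+(1-\delta)\int_0^te^{s-t}\varphi(s)\,ds .$$

*Proof.* (a) Integration gives $z(t)=e^{-t/\delta}z(0)+(1-e^{-t/\delta})\zeta$ with $\zeta\in V$, and $\rho(\cdot,V)$ is convex.

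(b) Multiply the inequality $(f-\delta\varphi)'+(f-\delta\varphi)\le(1-\delta)\varphi$ by $e^t$ and integrate. □

**Proposition 3** (Hoffman [6]). *Let $S=\{z:\xi_k\cdot z\le c_k,\ k=1,\dots,n\}$ be a non-empty polyhedron in a Euclidean space. There is a constant $C$ such that $\rho(z,S)\le C\max_k(\xi_k\cdot z-c_k)^+$ for all $z$.*
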